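# How Large a Default Block Size Will Mining Pools Follow? A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mining pool that enlarges its block collects more fees but wins less often, because the block propagates more slowly. In the evolutionary game of Chen, Cheng, Xu and Cao, each pool either follows a default block size or optimizes below it. Their two-pool study shows that a pool may follow a default exceeding its own best response. We ask how far this can go. Let $h$ be the largest share of computing power, and let $\theta$ be the share at which the default becomes a best response. For any number of pools and any shares, we prove that if $\theta\ge 3h$, then the smallest follower always gains by leaving. The replicator dynamics then lead from every interior state to the state with no followers. The constant 3 is optimal, as two further results show when the subsidy is below an explicit bound. Among $n$ equal pools with $\theta=\gamma/n$ and $1<\gamma<3$, the fraction of followers in every pure equilibrium is $(3-\gamma)/(1+\gamma)+O(1/n)$. Arbitrarily large defaults are followed in a stable state exactly when there are two pools, or three equal pools.

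## 1 Introduction

In a proof-of-work blockchain, the producer of a block receives a fixed subsidy and the fees of the included transactions. A larger block carries more fees, but it is more likely to be overtaken while it propagates. The protocol sets an upper limit on the block size, called the default size. It cannot force a pool to fill its blocks, so the effect of raising the limit depends on the pools' incentives.

Game theory has been used to study this choice. Houy [6] found the equilibria of a two-miner game. Jiang and Wu [7] gave the payoff model used here and examined numerically which default sizes miners would keep. Their one-shot game has the form of price competition under heteroscedastic exponomial demand. For that demand system, Alptekinoğlu and Semple [1] proved that equilibrium prices are unique and can be computed one at a time.

Chen, Cheng, Xu and Cao [3] added an earlier decision: each pool chooses whether to follow the default, and the remaining pools optimize given the set of followers. They formulated this game for $n$ pools and analyzed it for two. In one of their stable states, the larger pool follows although its one-shot optimum is smaller.

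Such behavior can pay because a commitment to large blocks induces the rivals to enlarge theirs. This is the fat-cat effect of Fudenberg and Tirole [4]. The decision to join the followers resembles the cartel stability problem of d'Aspremont et al. [2] and the endogenous timing of Hamilton and Slutsky [5]. Knittel and Stango [8] give evidence that non-binding price ceilings can attract prices. To our knowledge, no earlier work bounds how far commitment can carry a default in the game of [3].

In this work, we give such a bound for every distribution of computing power. It says that in equilibrium *a default is followed only if a pool three times as large as the largest one would choose it without any commitment motive* (Theorem 1). For subsidies $R\le\alpha T/\rho$, in the notation of Section 2, we show that the factor three is needed both for many small pools (Theorem 2) and at the share one third (Theorem 3). For these subsidies, if all shares are below one third, raising the limit can shrink every pool's blocks (Corollary 1).

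Section 2 describes the model, Section 3 contains the results, and Section 4 gives an example and concludes. The longer proofs are in the Appendix.

## 2 System Model and Expected Rewards

There are $n\ge2$ pools with shares $h_i>0$ summing to 1, and $h=\max_i h_i$. Pool $i$ chooses a size $B_i\in[0,\bar B]$, where $\bar B>0$. Its block finding time $X_i$ is $\rho B_i$ plus an independent exponential variable of rate $h_i/T$. The subsidy is $R\ge0$, the unit fee is $\alpha$, and $\alpha,\rho,T>0$. As in [3, 7], pool $i$ earns
$$U_i=(R+\alpha B_i)\Pr\big(X_i=\min_jX_j\big).$$

Call $p_i=\rho(R+\alpha B_i)/(\alpha T)$ the *level* of pool $i$. It ranges over $[a,b]$, where $a=\rho R/(\alpha T)$ and $b=a+\rho\bar B/T$. Define
$$\theta=1-\frac1b=1-\frac{\alpha T}{\rho(R+\alpha\bar B)}.$$

Dividing all powers by a constant and multiplying all levels by it preserves the winning probabilities. We therefore allow a general total power $M=\sum_jh_j$, with $M=1$ unless stated otherwise. For a profile of levels, put
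$$A(x)=\sum_{p_j\le x}h_j,\qquad S(x)=e^{-\sum_jh_j(x-p_j)^+},\qquad \mu(x)=\frac{S(x)}{\int_x^\infty S},\qquad z(x)=\mu(x)-\frac1x .$$
In units of $\alpha T/\rho$, the reward is
$$U_i=h_ip_i\int_{p_i}^\infty S=\frac{h_ip_iS(p_i)}{\mu(p_i)}. \tag{1}$$

Since $S'=-AS$ and $A$ is nondecreasing,
$$A\le\mu\le M,\qquad \mu'=\mu(\mu-A),\qquad \mu(b)=M. \tag{2}$$
Thus $z$ is continuous and strictly increasing on $(0,\infty)$, with limits $-\infty$ and $M$. If $A$ is constant on $(y,x)$, integrating (2) gives
$$1-\frac{A}{\mu(y)}=\Big(1-\frac A{\mu(x)}\Big)e^{-A(x-y)}. \tag{3}$$

The next lemma adapts the equilibrium computation of [1] to bounded and partly fixed levels. It is proved in Appendix A.

**Lemma 1.** *Fix the levels of some pools at positive values in $[a,b]$, and let the others choose freely in $[a,b]$. There is exactly one pure Nash equilibrium, and it depends continuously on the fixed levels. It is characterized by the condition that each free $p_j$ is the projection onto $[a,b]$ of the root of $z(x)=h_j$.*

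**Remark 1.** Since $z(b)=\theta$, the default is a best response for pool $i$ exactly when $h_i\ge\theta$. We assume $\theta>h$ from now on, so free pools stay strictly below the default. If $R\le\alpha T/\rho$, then $a\le1$. Every root exceeds 1, so in that case the lower bound does not bind either.

## 3 Evolutionary Game Analysis of the Default Size

### 3.1 Analysis Scheme

Let $F$ be the set of followers. Their levels are fixed at $b$, and the other pools play the equilibrium of Lemma 1. Write $\pi_i(F)$ for the resulting reward. As in the general scheme of [3, Sect. 3.1], all $2^n$ sets $F$ are allowed, including those in which a small pool follows and a larger one does not.

Suppose the non-followers have total power $N$, and the largest of them has power $g<N$. Then $\mu\ge N$ at their highest level, so
$$p_j\le\max\{a,\,1/(N-g)\}\qquad\text{for all }j\notin F. \tag{4}$$

Let pool $i$ follow with probability $q_i$, independently of the others. Let $\Gamma_i(q)$ be the expectation of $\pi_i(F\cup\{i\})-\pi_i(F\setminus\{i\})$. The replicator dynamics are
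$$\dot q_i=q_i(1-q_i)\Gamma_i(q). \tag{5}$$
An *evolutionarily stable state* (ESS) is an asymptotically stable rest point of (5). For these multi-population dynamics, such points are exactly the strict pure Nash equilibria [9].

To compare following with leaving, we move one pool continuously between the two positions. Fix $i\in F$, put $\eta=h_i$, and let $f$ be the total power of $F\setminus\{i\}$. Let $p^0$ be the profile for the follower set $F\setminus\{i\}$, and put $x_0=p_i^0<b$. From now on, $A,\mu,z$ refer to $p^0$.

For $x\in[x_0,b]$, let $p(x)$ be the equilibrium with $F\setminus\{i\}$ fixed at $b$ and pool $i$ fixed at $x$. Define the following functions of $x$:
$$H=\sum_{j\ne i,\ p_j^0<x}h_j,\qquad t=\frac1x,\qquad m=\mu-\eta,$$
$$\sigma=m-H,\qquad \zeta=m-t,\qquad \lambda=\frac{\eta}{\eta+\sigma}.$$
The function $\zeta=z-\eta$ is strictly increasing, and $\zeta(x_0)\ge0$ by Lemma 1. Also $\sigma\ge0$, with strict inequality if $f>0$. Between the upward jumps of $H$ we have $m'=\sigma'=\mu\sigma$.

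**Lemma 2.** *Each $p_j(x)$ is nondecreasing, and it is strictly increasing where $a<p_j(x)<x$. Put $E=\sum_{j\ne i}h_jp_j'(x)$ and $G=\zeta-E$. Then*
$$L:=\ln\frac{\pi_i(F\setminus\{i\})}{\pi_i(F)}=\int_{x_0}^bG\,dx, \tag{6}$$
*and*
$$E\le\lambda H\,\frac{H+t}{H+2t}. \tag{7}$$
*If all powers are at most 1, then, with $s_H(x)=H(1+x)/(2+Hx)$,*
$$E\le\lambda s_H\le\lambda\quad\text{for }H\le2,\qquad E\le\frac{\eta H}{\eta H+2\sigma}\quad\text{for }H\ge2. \tag{8}$$

The proof is in Appendix A. Here $\zeta$ is the direct marginal cost of a larger block, and $E$ is the marginal benefit from the rivals' response. Pool $i$ gains by leaving exactly when $L>0$.

### 3.2 The Case of Any Number of Mining Pools

**Theorem 1.** *Suppose $\theta\ge3h$, that is,*
$$h<\frac13\qquad\text{and}\qquad \bar B\ \ge\ \frac{T}{\rho(1-3h)}-\frac R\alpha .$$
*Then, in every nonempty set of followers, a follower of smallest power strictly gains by leaving. Consequently, the state with no followers is the only Nash equilibrium, pure or mixed, and the only ESS. It attracts every solution of (5) with all $q_i(0)<1$.*

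For comparison, without a limit the largest pool chooses the size $\big(\frac{T}{\rho(1-h)}-\frac R\alpha\big)^+$.

*Proof.* Rescale so that the largest power is 1. The hypothesis becomes $z(b)=M-1/b\ge3$, so $\zeta(b)\ge2$. By (8), $E\le1$. If $\zeta$ were linear, this would already give $L\ge0$. The actual shape of $\zeta$ is handled by three facts, proved in these units in Appendices B–D.

**Fact 1.** *Let $x_0<x_1\le b$, and suppose that*
$$t\ge\max\{\eta,\ 1/2,\ 1-\zeta/3\}\quad\text{on }(x_0,x_1). \tag{9}$$
*If $\zeta(x_1)\le2$, then $\int_{x_0}^{x_1}G>-\frac{\zeta(2-\zeta)}{2tm}\big|_{x=x_1}$. If $\zeta(x_1)\ge2$, then $L>0$.*

**Fact 2.** *If $f\ge2\eta$ and $fb\ge2$, then $L>0$.*

**Fact 3.** *If $f\le1$ and $z(b)\ge3$, then $L>0$.*

Let $i$ be a smallest follower. If $f\le1$, apply Fact 3. If $f>1$, there are at least two other followers, so $f\ge2\eta$. Fact 2 then applies unless $fb<2$.

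In the remaining case, we verify (9) on $(x_0,b)$. First, $t>1/b>f/2\ge\max\{\eta,1/2\}$. The last condition in (9) is automatic where $t\ge1$. Where $t<1$, the power $N=M-f$ satisfies
$$N>3-1/b>3-t>2.$$
Applying (4) to $F\setminus\{i\}$ gives $A(x)=N$. Hence $\zeta\ge N-\eta-t>3-3t$, as required. Fact 1 now gives $L>0$.

For the consequences, order the pools by increasing power. Following is strictly worse for pool $i$ whenever pools $1,\dots,i-1$ do not follow. By induction, $q=0$ is the only Nash equilibrium. It is strict, by the case $F=\{i\}$.

Similarly, if $q_1,\dots,q_{i-1}\to0$ along (5), then $\Gamma_i$ is eventually below a negative constant. So $q_i\to0$ whenever $q_i(0)<1$. This last step is the standard iterated dominance argument [10]. ∎

**Corollary 1.** *Fix the shares and let $R\le\alpha T/\rho$. There is $\delta>0$ such that, for $h<\theta<h+\delta$, every Nash equilibrium gives every pool a strictly larger expected block size than it has without a limit. If $h<1/3$, raising $\bar B$ from this range until $\theta\ge3h$ strictly lowers every pool's expected equilibrium block size.*

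*Proof.* Take $F=\{i\}$ with $h_i=h$. Then $x_0=1/(1-h)$ and $\zeta(x_0)=0$, while $E(x_0+)>0$ by (10) in Appendix A. The function $G$ does not depend on $b$, so $L<0$ for $b$ slightly above $x_0$. Every equilibrium then has a follower with positive probability.

By Lemma 2, the first follower raises all levels strictly, and further followers lower none. The profile with no followers is the equilibrium without a limit. The last assertion follows from Theorem 1. ∎

### 3.3 Case Studies of Equal Pools and of Very Large Defaults

The constant 3 cannot be lowered, even if all pools are small.

**Theorem 2.** *Consider $n\ge4$ equal pools with $R\le\alpha T/\rho$. Let $\theta=\gamma/n$, with $\gamma$ in a compact interval $J\subset(1,3)$. In every pure Nash equilibrium, the fraction of followers is*
$$\frac{3-\gamma}{1+\gamma}+O(1/n),$$
*uniformly on $J$. For each $n$, an ESS exists for all but finitely many $\gamma\in J$.*

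The bound in Theorem 1 also becomes infinite at the right share.

**Theorem 3.** *Fix the shares and $R,\alpha,\rho,T$ with $R\le\alpha T/\rho$. For all sufficiently large $\bar B$, an ESS with a follower exists if and only if either $n=2$, or $n=3$ and $h_1=h_2=h_3=1/3$.*

The proofs are in Appendices E and F. The defaults in Theorem 3 have propagation times far above $T$, so that theorem describes the reach of the model and is not a prediction for Bitcoin.

## 4 Numerical Example and Conclusions

### 4.1 Numerical Example

Take four equal pools with $R=\alpha T/\rho$. Table 1 compares the reward of one of $k$ followers with its reward after leaving. The values come from (1) and (3), and no proof relies on them.

**Table 1.** Rewards in units of $R+\alpha\bar B$.

| Default | Action | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $\bar B=0.6\,T/\rho$ ($\theta=1.5h$) | stay | 0.2172 | 0.2329 | 0.2430 | 0.2500 |
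| | leave | 0.2083 | 0.2303 | 0.2434 | 0.2518 |
| $\bar B=3\,T/\rho$ ($\theta=3h$) | stay | 0.0500 | 0.1171 | 0.1920 | 0.2500 |
| | leave | 0.0833 | 0.1468 | 0.2377 | 0.3121 |

Under the smaller default, two pools follow and the other two choose about $0.458\,T/\rho$. Under the default five times as large, nobody follows and all blocks shrink to $T/(3\rho)$.

### 4.2 Conclusion

In the game of [3], a default can enlarge blocks by serving as a commitment. It loses this effect once $\theta\ge3h$, and no smaller constant works for all distributions of power. A particular distribution may abandon the default earlier. We have not determined that exact point, nor whether an ESS generically exists for unequal pools when $h<\theta<3h$.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By (1), $\partial\ln U_j/\partial p_j=h_j+1/p_j-\mu(p_j)$. The value $\mu(x)$ depends only on $A$ to the right of $x$. So $\mu(p_j)$ can be computed from the fixed profile in which pool $j$ has level 0, and it is nondecreasing in $p_j$. Hence $\ln U_j$ is strictly concave in $p_j>0$, which gives the characterization.

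The characterization determines the profile by a downward sweep. Place at $b$ the free pools with $h_j\ge M-1/b$. Solve (2) backwards from $\mu(b)=M$, subtracting a pool's power from $A$ when its level is passed. Place each free pool when $z$ reaches its power, and place at $a$ those that remain. Each step is forced, and the result is an equilibrium. Continuity follows from uniqueness, compactness and the continuity of the rewards. ∎

*Proof of Lemma 2.* Let $x\in(x_0,b)$ differ from all $p_j^0$. The sweeps for $p(x)$ and $p^0$ agree down to $x$. So the pools above $x$ keep their levels, and $\mu(x)$ is the same for both profiles. By (1),
$$\ln U_i(p(x))=\ln(\eta x)-\ln\mu(x)-\sum_{j\ne i,\ p_j^0<x}h_j\big(x-p_j(x)\big).$$
The levels are piecewise $C^1$, as shown next. The derivative of this expression is $t-\sigma-H+E=-G$, which proves (6).

If $H=0$, then $E=0$. Otherwise, relabel the pools in the sum as $1,\dots,l$ by increasing power. Continue the sweep for $p(x)$ while ignoring the bound $a$. This gives roots $y_1\le\dots\le y_l<x$, with $p_j(x)=\max\{a,y_j\}$.

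Put $H_j=h_1+\dots+h_j$ and $\nu_j=h_j+1/y_j$. Also put $y_{l+1}=x$ and $\nu_{l+1}=\mu(x)>H$. The $\nu_j$ are nondecreasing in $j$. By (3), $\nu_j>H_j$ and
$$\ln(1-H_j/\nu_j)-H_jy_j=\ln(1-H_j/\nu_{j+1})-H_jy_{j+1}.$$
The left side has $y_j$-derivative $-H_j(1+1/r_j)$, where $r_j=y_j^2\nu_j(\nu_j-H_j)>0$. So each $y_j$ is locally $C^1$ in $x$.

Write $y,\nu,r,g$ for $y_l,\nu_l,r_l,h_l$. For $j=l$, the right side has $x$-derivative $H\sigma/(\eta+\sigma)-H=-H\lambda$. Thus
$$y'=\lambda\frac r{1+r},\qquad r=y^2\nu(\nu-H)=(1+gy)\big(1-(H-g)y\big). \tag{10}$$
For $j<l$ we get $(1+1/r_j)y_j'=(1+1/\tilde r_j)y_{j+1}'$, where $\tilde r_j=y_{j+1}^2\nu_{j+1}(\nu_{j+1}-H_j)\ge r_j$. Therefore $0<y_1'\le\dots\le y_l'$. This proves the monotonicity statement and the bound $E\le\lambda Hr/(1+r)$.

From (10), $r\le(1+gy)/(1+(H-g)y)$, so
$$\frac r{1+r}\le\frac{1+gy}{2+Hy}.$$
Using $g\le H$ and $y\le x$ gives (7). For $H\le2$, using $g\le1$ and $y\le x$ gives the first part of (8).

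For $H\ge2$, we have
$$r=\frac{\nu(\nu-H)}{(\nu-g)^2}\le\frac{\nu-H}{\nu-2}\le\frac{\mu-H}{\mu-2}.$$
Hence $E\le\eta H/(H-2+2\eta+2\sigma)$. Since $H-2+2\eta\ge\eta H$, the second part of (8) follows. ∎

### B. Proof of Fact 1

We use the following observation here and in Appendix C. Let $\Psi$ be piecewise $C^1$ with finitely many jumps, all downward. If $\Psi(x_0+)\le0$ and $\Psi'<G$ outside a finite set, then
$$\int_{x_0}^{x_1}G>\Psi(x_1-). \tag{11}$$

The second assertion of Fact 1 follows from the first, because $G\ge1$ wherever $\zeta\ge2$. So assume $0<\zeta<2$ on $(x_0,x_1)$. Put
$$\varepsilon=\eta\max\{1,H/2\},\qquad\Lambda=\frac{\varepsilon}{\varepsilon+\sigma},\qquad P=\frac{\zeta(2-\zeta)}2,\qquad\Psi=-\frac{\Lambda P}{tm}.$$
By (8), $E\le\Lambda\le1$. When $H$ jumps up, $\Lambda$ cannot decrease, so $\Psi$ cannot increase. By (11), it suffices to prove $\Psi'<G$.

Write $\omega=\mu/m$ and $\varphi=\zeta-1+\zeta^2/(2t)$. Direct differentiation gives
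$$\Big(-\frac P{tm}\Big)'=\zeta-1-\frac{\zeta^2}{2m}+\frac{\mu\sigma\varphi}{m^2},\qquad\Lambda'=-\mu\Lambda(1-\Lambda).$$
Using $\Lambda\sigma=\varepsilon(1-\Lambda)$, we obtain
$$G-\Psi'\ge(1-\Lambda)C_1+\Lambda C_2-\Lambda(1-\Lambda)C_3,$$
where
$$C_1=\zeta-\frac{\varepsilon\omega\varphi}{m},\qquad C_2=\frac{\zeta^2}{2m}>0,\qquad C_3=\frac{\omega P}{t}.$$
By the Cauchy–Schwarz inequality, it is enough to show that $C_1\ge0$ and $\sqrt{C_1}+\sqrt{C_2}>\sqrt{C_3}$.

From (9), $\eta\le1$ and $H\le m$, we have
$$m\ge1+\tfrac23\zeta,\qquad \omega=1+\frac{\eta}{t+\zeta}\le\frac{2+\zeta}{1+\zeta},\qquad\frac\eta m\le\frac\varepsilon m\le\frac{\eta}{\min\{m,2\}}.$$
Note also that $tC_3/P=\omega$ and $tC_2/P=t\zeta/\big((t+\zeta)(2-\zeta)\big)$.

*Case 1: $\varphi\le0$.* Then $\zeta<1$ and $C_1\ge\zeta-\eta\varphi/m\ge\zeta\ge C_2$. Since $2-\zeta\le2t$, we have $C_3\le\zeta+\eta\zeta/m$. Hence
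$$m(C_3-C_1)\le\eta(2\zeta-1)+\frac{\eta\zeta^2}{2t}<\frac32\zeta^2=3mC_2.$$
Thus $C_3<C_1+3C_2\le(\sqrt{C_1}+\sqrt{C_2})^2$.

*Case 2: $\varphi>0$ and $\zeta\le1$.* Here $\zeta>2/3$, since otherwise $t\ge7/9$ and $\varphi\le-1/3+2/7<0$. We have $t\ge2/3$, $m\ge13/9$, $\omega\le8/5$ and $\eta\varphi\le\zeta^2/2$. Therefore
$$C_1\ge\zeta-\tfrac{36}{65}\zeta^2\ge\zeta-\tfrac59\zeta^2\ge\tfrac89P.$$
So $tC_1/P\ge16/27$ and $tC_2/P\ge1/4$. The claim follows from $\sqrt{16/27}+1/2>\sqrt{8/5}$.

*Case 3: $\zeta>1$.* Since $\zeta-1\le\zeta^2/4$, we have $\eta\varphi\le(2+\eta)\zeta^2/4$. Moreover,
$$\frac{\omega(2+\eta)}{\min\{m,2\}}\le\frac{3(2+\zeta)}{2(1+\zeta)}.$$
This is immediate if $m\ge2$. If $m<2$, then $\eta\le t<1$, and the left side is at most
$$\frac{(1+2t)(2+t)}{(1+t)^2}\cdot\frac{1+t}{t+\zeta}\le\frac94\cdot\frac2{1+\zeta},$$
which suffices. Consequently,
$$C_1\ge\zeta-\frac{3\zeta^2(2+\zeta)}{8(1+\zeta)}=\frac{4+3\zeta}{4(1+\zeta)}P\ge\frac56P,$$
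so $tC_1/P\ge5/12$. From $t\ge1-\zeta/3$,
$$\frac{tC_2}{P}\ge\frac{\zeta}{3+2\zeta}\cdot\frac{3-\zeta}{2-\zeta}\ge\frac25.$$
Finally, $\omega\le3/2$ and $\sqrt{5/12}+\sqrt{2/5}>\sqrt{3/2}$. ∎

### C. Proof of Fact 2

Put
$$\Delta=M-\mu,\qquad c=1-\frac{\Delta}{M-H}=\frac{\eta+\sigma}{\eta+\sigma+\Delta},\qquad Y=1-\frac{(1-c)\zeta}{m}=\frac{t+c\zeta}{m}.$$
On $(x_0,b)$, both $\sigma$ and $\Delta$ are positive. We have $0<Y\le1$ and $Y(b)=1$, and $Y$ jumps only downward. By (11) with $\Psi=\ln Y$, it suffices to prove $GY>Y'$.

Between jumps, $c'=c(m-\lambda H)$ and $(t/m)'=-(t/m)(t+\mu\sigma/m)$. Since $Y=c+(1-c)t/m$, this gives
$$m(GY-Y')=c\zeta\lambda H+(1-c)t\Big(m+\frac{\mu\sigma}m\Big)-E(t+c\zeta).$$
Drop the positive term containing $\mu\sigma$, insert (7), and use $H+t-\zeta=2t-\sigma$. Then
$$\frac{m(H+2t)}{t}(GY-Y')>(1-c)\big[m(H+2t)-\lambda H\zeta\big]-\lambda H(2t-\sigma).$$
The bracket is at least $Ht+2tm\ge3Ht$. So it suffices to prove $3(1-c)\ge\lambda(2-\sigma x)$, that is,
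$$\frac{3\Delta(\eta+\sigma)}{\eta+\sigma+\Delta}\ge\eta(2-\sigma x). \tag{12}$$

For fixed $\Delta$ and $x$, the left side increases in $\sigma$ and the right side decreases. Also $\sigma+\Delta=M-\eta-H\ge f$. It is therefore enough to check (12) with $(f-\Delta)^+$ in place of $\sigma$.

If $\Delta\ge f$, the replacement is 0, and (12) follows from $\Delta\ge2\eta$.

Otherwise put $v=1-\Delta/f>0$. On $[x,b]$ we have $v'=\mu\sigma/f\ge tv$ and $v(b)=1$, so $v\le x/b$. Thus $fvx\ge fbv^2\ge2v^2$. With $fv$ in place of $\sigma$, the right side of (12) is at most $2\eta(1-v^2)$. The left side is
$$3(1-v)\frac{f}{\eta+f}(\eta+fv)\ge2\eta(1-v)(1+2v)\ge2\eta(1-v^2).\qquad∎$$

### D. Proof of Fact 3

Where $z\ge3$, we have $G\ge1$. So we may assume that $z(d)=3$ for some $d\in(x_0,b]$. If $d\le1$, then Fact 1 applies with $x_1=d$. Let $d>1$; it suffices to prove $\int_{x_0}^dG>0$.

Put $N=M-f$, $K=N-1>1$ and $x_1=1/K$. By (4), every non-follower in $p^0$, including $i$, has level at most $\max\{a,x_1\}$. Between this point and $b$, we have $H=K+1-\eta$ and $\sigma=\mu-N$. If $a>x_1$, redefine $\mu$ and $\sigma=\mu-N$ on $[x_1,a]$ by continuing the equation $\mu'=\mu(\mu-N)$.

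Write $\sigma_1=\sigma(x_1)$, $\sigma_d=\sigma(d)$ and $Z=Kd$. On $[x_1,d]$,
$$0\le\sigma\le\sigma_d\le1,\qquad\mu\le3+1/d<4,\qquad\zeta=K+\sigma-t+1-\eta.$$
The equation $z(d)=3$ reads $K=2+1/d-\sigma_d$. It implies
$$Z\ge d+1>2,\qquad K(Z-1)\ge2,\qquad 1-\frac1K\ge\frac{2-\sigma_d}{Z}. \tag{13}$$

*Step 1: a lower bound on $G$.* On $(\max\{a,x_1\},d)$, we claim that $E\le s_{H'}/(1+\sigma)$ for some $H'\in[K,H]$.

If $H\le2$, take $H'=H$ and use (8). If $H>2$, then $\eta H\le K$, so (8) gives $E\le K/(K+2\sigma)$. When $K\le2$, take $H'=2$. When $K>2$, take $H'=K$. The required inequality is then $(K-2)(1-\sigma x)\ge0$, which holds because $z\le3$ gives $\sigma-t\le2-K$.

Since $\partial s_H/\partial H\le1/2$ for $H\ge1$, it follows that $E\le s_K/(1+\sigma)+(1-\eta)/2$. Hence
$$G\ge K-t-s_K+\sigma\Big(1+\frac{s_K}{1+\sigma}\Big)+\frac{1-\eta}2.$$
The factor multiplying $\sigma$ is at least $1+s_K/2\ge3\mu/8$. For $K\ge2$, this follows from $s_K\ge1$ and $\mu<4$. For $K\le2$, it follows from $s_K\ge K/2$ and $\mu\le K+2$. Therefore
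$$G\ge G_0:=K-t-s_K+\tfrac38\sigma'+\tfrac12(1-\eta).$$

*Step 2: reduction to one integral.* We claim that it suffices to prove
$$\int_{x_1}^dG_0>\frac{\sigma_1+1-\eta}{K^2}. \tag{14}$$
If $a\le x_1$, then $x_0\le x_1$ and $t>1$ on $(x_0,x_1)$. Fact 1 gives
$$\int_{x_0}^{x_1}G\ge-\frac{\zeta(x_1)}{K^2}=-\frac{\sigma_1+1-\eta}{K^2},$$
so (14) suffices.

If $a>x_1$, then $x_0=a$. The function $xG_0$ is strictly increasing, because
$$x(K-s_K)=\frac{Kx}{2+Kx}\big(1+(K-1)x\big)$$
and $\sigma'=\mu\sigma$ is nonnegative and nondecreasing. So $G_0$ changes sign at most once, from negative to positive. Thus (14) implies $\int_a^dG_0>0$.

*Step 3: proof of (14).* Put $w=Z/(Z+2)$ and
$$Q(Z)=\int_1^Z\frac{\xi\,d\xi}{2+\xi}=Z-1-2\ln\frac{Z+2}3.$$
Then
$$\int_{x_1}^dG_0=\Big(1-\frac1K\Big)Q-\ln(3w)+\frac38(\sigma_d-\sigma_1)+(1-\eta)\frac{Z-1}{2K}.$$
By (13), the last term is at least $(1-\eta)/K^2$. By (3) and (13),
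$$\sigma_1\le\sigma_de^{-(K+1)(Z-1)/K}\le\sigma_d\,e^{1-Z}e^{-2/K^2}.$$
For $u\ge0$ we have $(\frac38+u)e^{-2u}\le\frac12e^{-1/4}<\frac25$. For $Z\ge2$ we have $Ze^{1-Z}\le2/e<\frac34$. Therefore $Z(\frac38+K^{-2})\sigma_1\le\frac3{10}\sigma_d$.

Using (13) once more, $Z$ times the difference of the two sides of (14) is at least $(1-\sigma_d)\Phi_0+\sigma_d\Phi_1$, where
$$\Phi_0=2Q-Z\ln(3w),\qquad\Phi_1=Q-Z\ln(3w)+\tfrac38Z-\tfrac3{10}.$$

We have $\Phi_0(1)=0$ and $\Phi_0'=3w-1-\ln(3w)>0$ for $Z>1$, so $\Phi_0>0$.

The derivative $\Phi_1'=2w-\ln(3w)-5/8$ increases for $Z\ge2$. It equals $3/8-\ln(3/2)<0$ at $Z=2$ and $17/24-\ln2>0$ at $Z=4$. Hence, for all $Z\ge2$,
$$\Phi_1(Z)\ge\Phi_1(2)+2\Phi_1'(2)=\tfrac{11}5-2\ln3>0.$$
This proves (14). ∎

### E. Proof of Theorem 2

Rescale so that every power is 1. Then $M=n$ and $1/b=n-\gamma$. Let $L_k$ be the value of $L$ when $|F|=k$, and put $\phi=k/n$.

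Along the path, $H=n-k$, the function $\zeta$ runs from 0 to $\gamma-1$, and $n-\gamma\le t\le\mu\le n$. Thus $\sigma=k+O(1)$ and
$$\zeta'=t^2+\mu\sigma=n^2\big(1+\phi+O(1/n)\big).$$

If $k<n$, the free pools share one level $y$. Both $1/y$ and $\nu=1+1/y$ lie in $[n-\gamma,n]$, so $x-y=O(n^{-2})$. By (10) and (3),
$$r=\phi+O(1/n),\qquad\lambda r=\frac{y^2\nu^2}{\mu}e^{-H(x-y)}=\frac{1+O(1/n)}{n}.$$
Hence $E=H\lambda r/(1+r)=(1-\phi)/(1+\phi)+O(1/n)$. The last estimate also holds for $k=n$, where $E=0$. Integrating (6) in the variable $\zeta$ gives, uniformly in $k$ and $\gamma\in J$,
$$n^2L_k=\frac{\gamma-1}{2(1+\phi)^2}\big[(1+\gamma)\phi-(3-\gamma)\big]+O(1/n).$$
A pure equilibrium with $k$ followers has $L_k\le0$ if $k\ge1$, and $L_{k+1}\ge0$ if $k<n$. These two conditions give the stated fraction.

By (3) and the implicit function theorem, each $L_k$ is analytic in $b>1/(n-1)$. It is positive for large $b$ by Theorem 1, so it vanishes for only finitely many $\gamma\in J$. Away from these values, use the argument of [2]: take the largest $k\ge0$ such that $L_1,\dots,L_k$ are all negative. A profile with $k$ followers is then a strict equilibrium, and so an ESS. ∎

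### F. Proof of Theorem 3

Take $M=1$, fix a nonempty $F$, and let $b\to\infty$. There are only finitely many such sets.

*No non-follower.* A pool that leaves moves to its strictly better best response, and nobody else moves. So $F$ is not an equilibrium. In particular, a sole non-follower always strictly prefers to stay out.

*At least two non-followers.* Their levels are bounded by (4), so each follower's reward tends to 0 by (1). A follower of power $\eta$ that leaves earns at least $\eta$, because level 1 is available and all other levels exceed 1. So $F$ is not an equilibrium for large $b$.

*Exactly one non-follower.* Let it have power $g$ and level $y$. Put $D=g(b-y)$ and $w=(1-g)e^{-D}$. By (3), $w=1/(1+gy)$, so $gb=D-1+1/w$ and $D\to\infty$. A follower of power $\eta$ earns
$$\eta be^{-D}=\frac{\eta}{g(1-g)}\big(1+(D-1)w\big)\longrightarrow\frac{\eta}{g(1-g)}. \tag{15}$$

If $n=2$, let a largest pool follow. Its reward tends to $1/g$. After leaving, it has level $1/g$ and a fixed winning probability below 1. So $F$ is a strict equilibrium for large $b$.

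If there are three equal pools, (15) exceeds $3/2$ as soon as $D>1$. After a follower leaves, the two non-followers share a level $x_0\le3$, with $\mu(x_0)\ge2/3$. Each then earns $x_0/(3\mu(x_0))\le3/2$. Again $F$ is a strict equilibrium.

For any other distribution with $n\ge3$, take a smallest follower, of power $\eta$. The limit in (15) is at most $1/(2g)$, with equality only if there are exactly two followers and they have equal power.

After this pool leaves, the two non-followers have bounded levels. By (3), the value of $\mu$ at the higher level tends to $\eta+g$. That level therefore tends to $1/\min\{\eta,g\}$. There are two cases.

- If $\eta<g$, the leaving pool could match its rival's level. The reward from doing so tends to $1/(\eta+g)>1/(2g)$, and its equilibrium reward is at least as large.
- If $\eta\ge g$, its own level $x_0$ tends to $1/g$. The rival's new level $y\le x_0$ satisfies
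$$\frac1{1+gy}=\Big(1-\frac g{\mu(x_0)}\Big)e^{-g(x_0-y)}.$$
So the leaving pool earns $\eta x_0/\big((\mu(x_0)-g)(1+gy)\big)$, whose lower limit is at least $1/(2g)$. Equality requires $y\to1/g$ along a subsequence, and the displayed equation then forces $\eta=g$.

Both bounds can be equalities only for three equal pools. In every other case with $n\ge3$, the smallest follower strictly gains by leaving for all large $b$. ∎
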